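# A polynomial-time approximation scheme for $k$-means with outliers in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-means with outliers. The task is to choose $k$ centers, discard $z$ input points, and minimise the sum of squared distances from the remaining points to their nearest centers. The known approximation schemes in fixed dimension break one of the two budgets: they use either $(1+\epsilon)k$ centers or $(1+\epsilon)z$ outliers. We give a deterministic polynomial-time approximation scheme that respects both budgets exactly, with $k$ and $z$ part of the input. To our knowledge, none was known even in the plane. The scheme extends to all metrics of bounded doubling dimension, to a general class of losses, and to arbitrary opening costs.

Our starting point is the regularised objective of Kushagra, Yu and Ben-David [KYB17], in which any point may be sent to a garbage cluster at price $\lambda$. We run local search on this objective, starting with almost every point in the garbage and raising $\lambda$ after each step. After a constant amount of guessing, there is always an improving step that adds little to the clustering cost. The first solution that meets the outlier budget is then nearly optimal.

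## 1 Introduction

A few stray points can dominate the $k$-means cost and pull the centers away from the real clusters. A standard remedy, known as trimmed $k$-means [CGM97] or $k$-means with outliers, lets the algorithm ignore $z$ points of its choice. The problem then has two hard budgets, one on centers and one on outliers.

Without outliers, $k$-means is NP-hard in the plane [MNV12] and APX-hard in unbounded dimension [ACKS15]. In every fixed dimension, local search gives a polynomial-time approximation scheme (PTAS) [FRS19, CKM19]. With outliers, only bicriteria schemes are available. Friggstad, Khodamoradi, Rezapour and Salavatipour [FKRS19] reach cost $(1+\epsilon)\mathrm{OPT}$ with $(1+\epsilon)k$ centers. They also show that the natural local search which keeps both budgets has an unbounded locality gap, even on Euclidean inputs. Cohen-Addad, Feldmann and Saulpic [CFS21] keep $k$ centers but discard $(1+\epsilon)z$ points. These violations matter, since a single extra center or outlier can lower the optimum by an arbitrarily large factor.

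In this paper we remove the violation. Our tool is the regularisation of [KYB17], which adds a garbage cluster and charges $\lambda$ for each point placed in it. Tuning $\lambda$ and then minimising is not enough. If we plot every solution by its garbage size and its cost, the regularised optima lie on the lower convex hull of the plot, and the solution we want need not.

We therefore change $\lambda$ during the search. Fix a target with garbage size $z$ and cost slightly above $\mathrm{OPT}$. Given a cheap solution with too much garbage, we choose the $\lambda$ at which this solution and the target have the same regularised cost. The optimum is strictly better at this price, and we deduce that some small swap of centers is also better. After the swap, either the budget is met, or we again have a cheap solution and $\lambda$ has gone up.

The remaining danger is that the last swap overshoots and pays far more than $\mathrm{OPT}$. We show that, once a constant number of points and optimal centers have been guessed, the improving swap can always be chosen to add only $O(\epsilon)\mathrm{OPT}$ to the cost.

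This gives a PTAS for $k$-means with outliers in every fixed Euclidean dimension (Cor. 9). The general result (Thm. 8) holds in doubling metrics. It also covers $k$-median with outliers, the Huber loss, and facility location with outliers and arbitrary opening costs. For the last problem, the scheme of [FKRS19] requires equal opening costs.

### 1.1 Related Work

In general metrics, Krishnaswamy, Li and Sandeep [KLS18] gave a $(53.002+\epsilon)$-approximation for $k$-means with outliers, and a recent preprint reports $9+\epsilon$ [Pre26]. In Euclidean space, $(1+\epsilon)$-approximations are known with running time exponential in $k$ [FZH+19, AISX23]. For $k$-median in the plane, the dynamic program of [ARR98] can keep count of outliers, and we claim no novelty in that case. Its analysis does not apply to squared distances.

Charging for unserved points goes back to noise clustering [Dav93] and to facility location with penalties [CKMN01]. In [KYB17] the charge is treated as a general transformation of center-based objectives. That paper studies hardness and recovery on well-separated data, and does not consider worst-case approximation under an outlier budget. The closest precedent for our use of the charge is Chen's constant-factor algorithm for $k$-median with outliers [Che08], which runs local search with successively larger penalties. Our update of $\lambda$ is Dinkelbach's rule for maximising a ratio [Din67].

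Two further ingredients have earlier sources. Lemma 5 is a version of the structure theorem of [FRS19], which was applied to outliers in [FKRS19]. We give a separate proof of the form we need. Lemma 6 guesses expensive clusters and deletes candidate centers, following the sparsification idea of [LS16, KLS18]. Our contribution is to show that these tools give regularised improvements with a small increase in cost (Lemma 7), and that such improvements suffice to meet both budgets.

## 2 Preliminaries and definition

Let $(M,d)$ be a finite metric space. For $S\subseteq M$ we write $d(x,S)=\min_{s\in S}d(x,s)$.

**Definition 1 (Doubling dimension).** $M$ has doubling dimension at most $D$ if every ball can be covered by at most $2^D$ balls of half the radius.

**Definition 2 (Loss of order $q$).** Let $q\ge1$. A loss of order $q$ is a nondecreasing function $f:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $f(\alpha t)\le\alpha^q f(t)$ for all $\alpha\ge1$ and $t\ge0$.

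**Definition 3 ($(k,f)$-clustering with outliers).** The input is a list $X$ of $n$ points of $M$, a nonempty set $F\subseteq M$ of candidate centers with opening costs $w(u)\ge0$, and integers $k\ge1$ and $0\le z<n$. A *solution* is a pair $(S,I)$ with $\emptyset\ne S\subseteq F$ and $I\subseteq X$. Its cost is
$$\mathrm{Cost}(S,I)=w(S)+\sum_{x\in I}f(d(x,S)),\qquad w(S)=\sum_{s\in S}w(s).$$
It is *feasible* if $|S|\le k$ and $|X\setminus I|\le z$. We write $\mathrm{OPT}$ for the least cost of a feasible solution.

Repeated entries of $X$ count as different points. The choice $w=0$, $f(t)=t^2$ gives $k$-means, and $w=0$, $f(t)=t$ gives $k$-median. Taking $k=|F|$ gives facility location. We assume that distances can be compared in polynomial time, and that the numbers $w(u)$ and $f(d(x,u))$ are rationals given in the input.

### 2.1 Regularised objective

Following [KYB17], we call $X\setminus I$ the garbage cluster and define
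$$\mathrm{Cost}_\lambda(S,I)=\mathrm{Cost}(S,I)+\lambda\,|X\setminus I|.$$
This is defined for infeasible solutions too. Our search stays among infeasible solutions until its last step.

### 2.2 Swaps

For $S,O\subseteq M$, let $S\sqcup O$ be their disjoint union, in which each point of $S\cap O$ has two copies.

**Definition 4 (Swap).** Let $|S|=|O|$. A swap is a nonempty set $P\subseteq S\sqcup O$ with $|P\cap S|=|P\cap O|$ that contains both copies or neither copy of each point of $S\cap O$. Its result is $S_P=(S\setminus P)\cup(O\cap P)$.

Note that $|S_P|=|S|$ and $S\cap O\subseteq S_P\subseteq S\cup O$.

## 3 Structure of optimal solutions

Fix $D$, $q$ and a rational $\epsilon\in(0,1/4]$. This section states two structural lemmas and sketches why they hold. Complete proofs of all results are in the appendix.

The first lemma splits the difference between two center sets into small swaps. After any one of them, a typical point is served almost as well as by the worse of the two sets.

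**Lemma 5.** *There is an integer $\rho=\rho(\epsilon,D,q)$ with the following property. Let $S,O\subseteq M$ with $|S|=|O|\ge1$, let $Z\subseteq X$, and put $r(x)=\max\{d(x,S),d(x,O)\}$. Then there are a partition $\mathcal P$ of $S\sqcup O$ into swaps of size at most $\rho$, and numbers $e_x\ge0$, such that*
$$f(d(x,S_P))\le f(r(x))+e_x\quad\text{for all }x\in Z,\ P\in\mathcal P,\qquad \sum_{x\in Z}e_x\le\epsilon\sum_{x\in Z}f(r(x)).$$

*Proof sketch.* We thin out the pairs in $S\times O$ so that every point still has a nearby pair and adjacent pairs have comparable lengths. We cut the resulting graph at random, first by length and then by location. A greedy matching is protected from cutting and serves the points whose pair is cut. ∎

Now fix an optimal solution $(O,I^*)$ with $|X\setminus I^*|=z$, and suppose $\mathrm{OPT}>0$. For each $x\in X$, fix a nearest center $o(x)\in O$ and put $b_x=f(d(x,O))$. Set
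$$\theta=\epsilon/q,\qquad \tau=\epsilon/\rho,\qquad W(u)=\{x\in I^*: d(x,u)<(1-\theta)\,d(x,O)\}.$$
Thus $W(u)$ consists of the points that a candidate $u$ would serve noticeably better than $O$ does. For $A\subseteq F$ and $Y\subseteq X$, define
$$F(A,Y)=\{u\in F: d(y,u)\ge d(y,A)\text{ for all }y\in Y\}.$$

**Lemma 6.** *There are an integer $h=h(\epsilon,D,q)$ and sets $A\subseteq O$ and $Y\subseteq I^*$, each of size at most $h$, such that:*

1. *$d(y,A)=d(y,O)$ for all $y\in Y$, and hence $O\subseteq F(A,Y)$;*
2. *$b_x\le\epsilon\,\mathrm{OPT}$ for all $x\in I^*\setminus Y$;*
3. *$w(o)+\sum_{x\in I^*:\,o(x)=o}b_x\le\tau\,\mathrm{OPT}$ for all $o\in O\setminus A$;*
4. *$\sum_{x\in W(u)}b_x\le\tau\,\mathrm{OPT}$ for all $u\in F(A,Y)$.*

*Proof sketch.* Only constantly many points and centers can violate items 2 and 3. If $u$ violates item 4, we add a constant-size net of $W(u)$ to $Y$. No surviving candidate is then noticeably better than $O$ on any point of $W(u)$, so this happens at most $1/\tau$ times. ∎

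Item 3 bounds the expense of opening a center of $O$ and serving its cluster. Item 4 bounds the expense of closing a center of the current solution.

## 4 The regularised local search algorithm

We describe the search in §4.1 and state its guarantees in §4.2.

### 4.1 The algorithm

The search receives a *guess* $(k',U,A,Y)$, where $1\le k'\le\min\{k,|F|\}$, $U>0$, and $A\subseteq F$ and $Y\subseteq X$ have size at most $h$. The guess is *correct* if $k'=|O|$, $\mathrm{OPT}\le U\le(1+\epsilon)\mathrm{OPT}$, and $A,Y$ are as in Lemma 6.

The target cost is $B=(1+4\epsilon)U$. A solution $(S,I)$ is *admissible* if
$$A\subseteq S\subseteq F(A,Y),\qquad |S|=k',\qquad Y\subseteq I,\qquad \mathrm{Cost}(S,I)\le(1+9\epsilon)U.$$

> **Algorithm 1: Regularised local search**
>
> **Input:** an instance and a guess $(k',U,A,Y)$.
> **Output:** a feasible solution, or failure.
>
> 1. Let $S$ consist of $A$ and the $k'-|A|$ centers of $F(A,Y)\setminus A$ with the least opening costs. Let $I=Y$. Fail if this is impossible or if $\mathrm{Cost}(S,I)>U$.
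> 2. While $|X\setminus I|>z$, for at most $\lceil 2n(n+k')/\epsilon\rceil$ rounds:
>    - Set $\displaystyle\lambda=\frac{B-\mathrm{Cost}(S,I)}{|X\setminus I|-z}$.
>    - Replace $(S,I)$ by a solution minimising $\mathrm{Cost}_\lambda(S',I')$ among the admissible $(S',I')$ with $|S'\setminus S|\le\rho$.
> 3. Return $(S,I)$ if it is feasible, and fail otherwise.

Each round takes polynomial time. There are $|F|^{O(\rho)}$ choices of $S'$. For each $S'$ and each value of $|I'|$, a cheapest $I'$ consists of $Y$ and the points of $X\setminus Y$ nearest to $S'$. The full scheme runs Alg. 1 on polynomially many guesses and returns the cheapest output.

### 4.2 Approximation guarantees

The main step is that the cost cap in the definition of admissibility never blocks progress.

**Lemma 7.** *Suppose the guess is correct. Let $(S,I)$ be admissible with $\mathrm{Cost}(S,I)<B$ and $|X\setminus I|>z$, and let $\lambda$ be as in Alg. 1. Then there is an admissible $(S',I')$ with $|S'\setminus S|\le\rho$ and*
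$$\mathrm{Cost}_\lambda(S',I')\le \mathrm{Cost}_\lambda(S,I)-\frac{\epsilon U}{n+k'}.$$

The garbage charge $\lambda z$ may be much larger than $\mathrm{OPT}$, so an error of $\epsilon$ times the regularised cost would be useless here. In our proof, errors come only from points that are served by both the current and the optimal solution. The garbage term is accounted for exactly.

**Theorem 8.** *Fix $D$, $q$ and $\epsilon>0$. There is a deterministic polynomial-time algorithm which, given an instance of $(k,f)$-clustering with outliers with doubling dimension at most $D$ and a loss of order $q$, returns a solution with at most $k$ centers, at most $z$ outliers, and cost at most $(1+\epsilon)\mathrm{OPT}$.*

**Corollary 9.** *Fix a dimension $p$ and $\epsilon>0$. Given $n$ points of $\mathbb Q^p$ and integers $k\ge1$ and $0\le z<n$, one can find in deterministic polynomial time at most $k$ centers and at most $z$ outliers whose $k$-means cost is within a factor $1+\epsilon$ of the optimum over all choices of $k$ centers in $\mathbb R^p$ and $z$ outliers.*

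## 5 Conclusion

We showed that $k$-means with outliers has a PTAS in fixed dimension, with no violation of either budget. The algorithm is a local search on the regularised objective, in which the price of garbage rises until the outlier budget is met.

The exponent of the running time grows rapidly with $1/\epsilon$ and the dimension, so the scheme is not practical. We do not know whether the exponent can be made independent of $\epsilon$. Our proof also leaves open planar and minor-free graph metrics, for which [FKRS19] give a bicriteria scheme.

## A Proof of theorems and lemmas

### A.1 Partition into swaps (Lemma 5)

Choose $\eta\in(0,1/2]$, depending only on $\epsilon$ and $q$, such that
$$(1+2\eta)^q+2\eta\,4^q\le1+\epsilon.\tag{1}$$
We first split $S\sqcup O$ into small random *blocks*, and then merge blocks into swaps.

#### Thinning the pairs

A *pair* is an element $\pi=(s,o)$ of $S\times O$. Its ends are $s$ and $o$, viewed as elements of $S\sqcup O$, and its length is $|\pi|=d(s,o)$. Scan all pairs in nondecreasing order of length. *Keep* $\pi=(s,o)$ unless some previously kept pair has each of its ends within distance $\eta|\pi|$ of the set $\{s,o\}$. The kept pairs have three properties.

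**(a)** *For each $x\in Z$ there is a kept pair $\pi_x$ of length at most $2r(x)$ with both ends within $(1+2\eta)r(x)$ of $x$.*

The nearest points to $x$ in $S$ and in $O$ form a pair of length at most $2r(x)$. Take this pair if it was kept, and otherwise take a kept pair that caused its rejection.

**(b)** *If distinct kept pairs $\pi',\pi$ share an end and $\pi'$ was scanned first, then $\eta|\pi|<|\pi'|\le|\pi|$.*

If $|\pi'|\le\eta|\pi|$, both ends of $\pi'$ are within $\eta|\pi|$ of the shared end, and $\pi$ would have been rejected.

**(c)** *If $(s,o)$ and $(s',o')$ are distinct kept pairs of length at least $L$, then $d(s,s')>\eta L$ or $d(o,o')>\eta L$.*

Otherwise the later pair would have been rejected.

The two copies of a point of $S\cap O$ form a pair of length zero. This pair is kept, and by (b) it shares no end with another kept pair.

Now scan the kept pairs in the same order, and *match* a pair if neither end is already matched. Every kept pair shares an end with a matched pair that is no longer than it, possibly itself. By (a), each $x\in Z$ therefore has a matched pair with both ends within distance
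$$(1+2\eta)r(x)+2r(x)\le4r(x).\tag{2}$$

#### Forming the blocks

Each pair of length zero is a block. Each element of $S\sqcup O$ that lies on no kept pair is a block by itself. Call the remaining elements *active*.

For an active $v$, let $\ell(v)>0$ be the least length of a kept pair at $v$. If $v$ belongs to $O$ and is matched, its *representative* $v^*$ is its matching partner. Otherwise $v^*=v$. Representatives are active, and each represents at most two elements.

Put $T=2/\eta$ and $K=(1/\eta)^T$. Choose $\gamma$ uniformly in $[0,T)$ and let $L_j=(1/\eta)^{jT-\gamma}$ for $j\in\mathbb Z$. An active $v$ is in *band* $j$ if $L_j\le\ell(v)<KL_j$. For each nonempty band $j$, draw a partition of $M$ into cells by Lemma 11, with parameter
$$\Delta_j=2\cdot12^D\,KL_j/\eta^3.$$
Two active elements are in the same block if their representatives lie in the same band and in the same cell of that band's partition. In particular, the ends of a matched pair always share a block.

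#### Blocks are small

Fix a band $j$ and one of its cells. The cell lies in a ball of radius $2\Delta_j$. Every representative in this band and cell is an end of a kept pair with length in $[L_j,KL_j)$. Both ends of that pair lie in the concentric ball of radius $3\Delta_j$.

By Lemma 10, this ball splits into at most
$$N=\Big(\frac{12\Delta_j}{\eta L_j}\Big)^D=\Big(\frac{24\cdot12^DK}{\eta^4}\Big)^D$$
sets of diameter at most $\eta L_j$. By (c), there are at most $N^2$ such pairs, and hence at most $2N^2$ such representatives. So every block has size at most $\rho_0=\lceil4N^2\rceil$.

#### Kept pairs are rarely cut

Let $\pi=(s,o)$ be a kept pair of positive length. Then $s^*=s$, and $o^*$ is either $o$ or the other end of a kept pair at $o$. Applying (b) at most twice gives
$$\eta|\pi|\le\ell(s)\le|\pi|,\qquad \eta^2|\pi|\le\ell(o^*)\le\frac{|\pi|}{\eta},\qquad d(s,o^*)\le\frac{2|\pi|}{\eta}\le\frac{2\ell(s)}{\eta^2}.$$
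The logarithms of $\ell(s)$ and $\ell(o^*)$ to base $1/\eta$ differ by at most $2$. Hence $s$ and $o^*$ lie in different bands with probability at most $2/T=\eta$.

Condition on a value of $\gamma$ for which both lie in one band $j$. Then $d(s,o^*)\le2KL_j/\eta^2$, so by Lemma 11 they lie in different cells with probability at most $\eta$. In total, the ends of $\pi$ lie in different blocks with probability at most $2\eta$.

#### Putting it all together

Let $R(x)$ be the least radius such that some block contains both an element of $S$ and an element of $O$ within that distance of $x$. Clearly $R(x)\ge r(x)$.

By (2), we always have $R(x)\le4r(x)$. By (a), we have $R(x)\le(1+2\eta)r(x)$ unless $\pi_x$ is cut, which has probability at most $2\eta$. Def. 2 and (1) now give
$$\mathbb E\,f(R(x))\le(1+\epsilon)f(r(x)).$$
Put $e_x=f(R(x))-f(r(x))\ge0$, and fix an outcome for which $\sum_{x\in Z}e_x\le\epsilon\sum_{x\in Z}f(r(x))$.

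Give each block $Q$ the value $|Q\cap S|-|Q\cap O|\in[-\rho_0,\rho_0]$. These values sum to zero. By Lemma 12, the blocks can be merged into sets of value zero and size at most $\rho=\rho_0(2\rho_0+1)$. The two copies of a common point share a block, so these sets are swaps. They form $\mathcal P$.

Finally, let $x\in Z$ and $P\in\mathcal P$, and let $Q$ be a block attaining $R(x)$. If $Q\subseteq P$, then $Q\cap O\subseteq S_P$. Otherwise $Q$ is disjoint from $P$, and $Q\cap S\subseteq S_P$. In both cases $d(x,S_P)\le R(x)$, which proves the lemma. ∎

### A.2 Existence of a correct guess (Lemma 6)

Start with $Y=\{x\in I^*:b_x>\epsilon\,\mathrm{OPT}\}$. This set has at most $1/\epsilon$ elements and ensures item 2. We enlarge it in rounds, as long as some $u\in F(O,Y)$ satisfies $\sum_{x\in W(u)}b_x>\tau\,\mathrm{OPT}$.

Consider such a $u$ and put $\sigma=d(u,O)$. For $x\in W(u)$, the triangle inequality gives
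$$d(x,O)\le d(x,u)+\sigma<(1-\theta)d(x,O)+\sigma,\qquad \sigma\le d(x,u)+d(x,O)<2d(x,O).$$
Hence $\sigma>0$, $d(x,u)<d(x,O)<\sigma/\theta$, and $d(x,O)>\sigma/2$. By Lemma 10, $W(u)$ splits into at most $(16/\theta^2)^D$ nonempty sets of diameter at most $\theta\sigma/4$. Add one point from each set to $Y$.

Let $u'$ belong to $F(O,Y)$ after this addition. For $x\in W(u)$, let $y$ be the point chosen from its set. Then
$$d(x,u')\ge d(y,u')-\frac{\theta\sigma}4\ge d(y,O)-\frac{\theta\sigma}4\ge d(x,O)-\frac{\theta\sigma}2\ge(1-\theta)d(x,O).$$
So $W(u')$ is disjoint from $W(u)$. Since $F(O,Y)$ only shrinks, the sets $W(u)$ from different rounds are pairwise disjoint. Each carries cost more than $\tau\,\mathrm{OPT}$, so there are at most $1/\tau$ rounds. At the end,
$$|Y|\le\frac1\epsilon+\frac{(16/\theta^2)^D}{\tau}.$$

Let $A$ consist of the centers $o(y)$ for $y\in Y$, together with all $o\in O$ that violate the inequality in item 3. There are at most $1/\tau$ of the latter, so $|A|\le|Y|+1/\tau$. Items 1 and 3 hold by construction. Item 1 gives $F(A,Y)=F(O,Y)$, so the stopping rule gives item 4. ∎

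### A.3 Progress of the local search (Lemma 7)

Write $c=\mathrm{Cost}(S,I)$, so that $c<B\le2U$. For each $x\in X$, fix a nearest center $s(x)\in S$ and put $a_x=f(d(x,S))$. Inside $S\sqcup O$, we regard $s(x)$ as an element of $S$ and $o(x)$ as an element of $O$.

Apply Lemma 5 to $S$, $O$ and $Z=I\cap I^*$. Since $f(r(x))=\max\{a_x,b_x\}$, we get
$$E:=\sum_{x\in Z}e_x\le\epsilon(c+\mathrm{OPT})\le3\epsilon U.\tag{3}$$

#### The test moves

For $P\in\mathcal P$, define
$$I_P^-=\{x\in I\setminus I^*: s(x)\in P\},\qquad I_P^+=\{x\in I^*\setminus I: o(x)\in P,\ o(x)\notin A\}.$$
We use two kinds of moves from $(S,I)$.

- For each $P\in\mathcal P$, a *swap move* goes to $\big(S_P,\ (I\setminus I_P^-)\cup I_P^+\big)$.
- For each $x\in I^*\setminus I$ with $o(x)\in A$, a *point move* goes to $(S,\ I\cup\{x\})$.

There are at most $n+k'$ moves. Each keeps $k'$ centers and replaces at most $\rho$ of them. The new centers contain $S\cap O\supseteq A$ and lie in $S\cup O\subseteq F(A,Y)$. The new served set contains $I\cap I^*\supseteq Y$. Thus only the cost cap remains to be checked for admissibility.

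For a move $\mu$, let $\delta_\mu$ be the change in cost and $\nu_\mu$ the change in the number of served points. Every point of $I\setminus I^*$ is dropped by exactly one move, and every point of $I^*\setminus I$ is added by exactly one move. Therefore
$$\sum_\mu\nu_\mu=|I^*|-|I|=|X\setminus I|-z.\tag{4}$$

A point move for $x$ has $\delta_x=a_x\le b_x$, because $o(x)\in A\subseteq S$. In a swap move, every point of $I\setminus I^*$ that stays served keeps its center $s(x)$, and every added point has $o(x)\in S_P$. Writing $g_{x,P}=f(d(x,S_P))-a_x$, we obtain
$$\delta_P\le w(O\cap P)-w(S\cap P)+\sum_{x\in I_P^+}b_x-\sum_{x\in I_P^-}a_x+\sum_{x\in Z}g_{x,P}.\tag{5}$$
For $x\in Z$ we have three bounds, the last by Lemma 5:
$$g_{x,P}\le0\ \text{ if }s(x)\notin P,\qquad g_{x,P}\le b_x-a_x\ \text{ if }o(x)\in P,\qquad g_{x,P}\le\max\{b_x-a_x,0\}+e_x.\tag{6}$$

#### Every move is admissible

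A point move adds a point outside $Y$. By Lemma 6(2), it raises the cost by at most $\epsilon U$.

Consider a swap move $P$. The two copies of a center in $A$ are both in $P$ or both outside it, so their opening costs cancel in (5). Lemma 6(3) then gives
$$w(O\cap P)-w(S\cap P)+\sum_{x\in I_P^+}b_x\le|O\cap P|\,\tau\,\mathrm{OPT}.$$

By (6), a term $g_{x,P}$ can be positive only if $s(x)\in P$. There are two cases.

- If $x\in W(s(x))$, we use $g_{x,P}\le b_x+e_x$.
- Otherwise $d(x,S)\ge(1-\theta)d(x,O)$. By Def. 2, $a_x\ge(1-\theta)^qb_x\ge(1-\epsilon)b_x$, so $g_{x,P}\le\epsilon b_x+e_x$.

Applying Lemma 6(4) to each center in $S\cap P$, we get
$$\sum_{x\in Z}g_{x,P}\le|S\cap P|\,\tau\,\mathrm{OPT}+\epsilon\,\mathrm{OPT}+E.$$
Together with (3), (5) and $\rho\tau=\epsilon$, these bounds give
$$\delta_P\le\rho\tau\,\mathrm{OPT}+\epsilon\,\mathrm{OPT}+E\le5\epsilon U.$$
So every move leads to a solution of cost less than $B+5\epsilon U=(1+9\epsilon)U$, which is admissible.

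#### The total change in cost

We claim that for every $x\in Z$,
$$\sum_{P\in\mathcal P}g_{x,P}\le b_x-a_x+e_x.\tag{7}$$
By (6), swaps containing neither $s(x)$ nor $o(x)$ contribute at most zero. If one swap contains both, it contributes at most $b_x-a_x$. Otherwise, the swap containing $s(x)$ contributes at most $\max\{b_x-a_x,0\}+e_x$, and the swap containing $o(x)$ contributes at most $\min\{b_x-a_x,0\}$. This proves (7).

Summing (5) over all swaps and adding the point moves,
$$\sum_\mu\delta_\mu\le w(O)-w(S)+\sum_{x\in I^*\setminus I}b_x-\sum_{x\in I\setminus I^*}a_x+\sum_{x\in Z}(b_x-a_x+e_x)=\mathrm{OPT}-c+E.\tag{8}$$

#### Putting it all together

A move $\mu$ changes $\mathrm{Cost}_\lambda$ by $\delta_\mu-\lambda\nu_\mu$. By (4) and the choice of $\lambda$, we have $\lambda\sum_\mu\nu_\mu=B-c$. Hence, by (3) and (8),
$$\sum_\mu(\delta_\mu-\lambda\nu_\mu)\le\mathrm{OPT}+E-B\le U+3\epsilon U-(1+4\epsilon)U=-\epsilon U.$$
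One of the at most $n+k'$ moves therefore lowers $\mathrm{Cost}_\lambda$ by at least $\epsilon U/(n+k')$. ∎

### A.4 The approximation scheme

*Proof of Thm. 8.* We may assume that $\epsilon\le1/4$ is rational. We first test whether $\mathrm{OPT}=0$. Among the candidates with zero opening cost, choose up to $k$ that coincide with the most points of $X$. We have $\mathrm{OPT}=0$ exactly when they cover at least $n-z$ points, and in that case we are done.

Otherwise, $\mathrm{OPT}$ lies between the least positive number among the $w(u)$ and $f(d(x,u))$, and $n+|F|$ times the largest such number. Let $U$ range over a geometric sequence of ratio $1+\epsilon$ spanning this interval. Its length is polynomial in the input size. Run Alg. 1 for all these $U$ and all choices of $k'$, $A$ and $Y$. This takes polynomial time, and every returned solution is feasible. It remains to analyse a correct guess.

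Step 1 succeeds because $A\subseteq O\subseteq F(A,Y)$. The initial centers satisfy $w(S)\le w(O)$, and $d(y,S)\le d(y,A)=d(y,O)$ for all $y\in Y\subseteq I^*$. So the initial solution is admissible and has cost at most $\mathrm{OPT}\le U<B$.

Consider a round that starts with an admissible, infeasible solution $(S,I)$ of cost less than $B$. Then $0<\lambda\le B\le2U$ and $\mathrm{Cost}_\lambda(S,I)=B+\lambda z$. By Lemma 7, the next solution $(S',I')$ satisfies
$$\mathrm{Cost}(S',I')+\lambda\big(|X\setminus I'|-z\big)\le B-\frac{\epsilon U}{n+k'}.$$
If it is still infeasible, its cost is again less than $B$, and its price satisfies
$$\lambda'=\frac{B-\mathrm{Cost}(S',I')}{|X\setminus I'|-z}\ge\lambda+\frac{\epsilon U}{n(n+k')}.$$
All these prices lie in $(0,2U]$. Hence the solution becomes feasible within $\lceil2n(n+k')/\epsilon\rceil$ rounds. Being admissible, it has cost at most
$$(1+9\epsilon)(1+\epsilon)\mathrm{OPT}\le(1+13\epsilon)\mathrm{OPT}.$$
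Running the scheme with $\epsilon/13$ in place of $\epsilon$ proves the theorem. ∎

*Proof of Cor. 9.* We use the sampling argument of [IKI94]. Let $m=\lceil1/\epsilon\rceil$, and let $F$ be the set of averages of all $m$-tuples of input points, with repetition allowed. Then $F$ contains every input point and $|F|\le n^m$.

Let $C$ be a nonempty cluster of an optimal solution, with mean $\bar x$. Let $u$ be the average of $m$ independent uniform samples from $C$. Then
$$\mathbb E\sum_{x\in C}\|x-u\|^2=\sum_{x\in C}\|x-\bar x\|^2+|C|\,\mathbb E\|u-\bar x\|^2=\Big(1+\frac1m\Big)\sum_{x\in C}\|x-\bar x\|^2.$$
So restricting the centers to $F$ raises the optimum by a factor of at most $1+\epsilon$.

By comparing volumes, a ball of radius $R$ in $\mathbb R^p$ contains at most $5^p$ points with pairwise distances greater than $R/2$. Hence $M=F$ has doubling dimension at most $p\log_25$. All squared distances are rational. Apply Thm. 8 with $w=0$ and $f(t)=t^2$, and rescale $\epsilon$. ∎

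## B Technical lemmas

The following facts are standard; see [GKL03] for random partitions of doubling metrics. Throughout, $M$ has doubling dimension at most $D$.

**Lemma 10.** *For $0<\delta\le R$, every subset of a ball of radius $R$ can be partitioned into at most $(4R/\delta)^D$ sets of diameter at most $\delta$.*

*Proof.* Apply Def. 1 repeatedly, $\lceil\log_2(2R/\delta)\rceil$ times. This covers the ball by at most $(4R/\delta)^D$ balls of radius at most $\delta/2$. ∎

**Lemma 11.** *For every $\Delta>0$ there is a random partition of $M$ into cells, each contained in a ball of radius $2\Delta$, that separates any two points $u,v$ with probability at most $12^Dd(u,v)/\Delta$.*

*Proof.* Fix an ordered maximal set of points with pairwise distances greater than $\Delta$, and call them net points. Choose $R$ uniformly in $[\Delta,2\Delta]$. Assign each point of $M$ to the first net point within distance $R$ of it, which exists by maximality.

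The probability bound is trivial unless $d(u,v)\le\Delta$. If $u$ and $v$ are separated, then $R$ lies between $d(u,y)$ and $d(v,y)$ for some net point $y$. For each $y$, this has probability at most $d(u,v)/\Delta$, and it requires $d(u,y)\le3\Delta$. By Lemma 10, at most $12^D$ net points lie this close to $u$. ∎

**Lemma 12.** *A list of integers in $[-\rho_0,\rho_0]$ with sum zero can be partitioned into groups with sum zero, each having at most $2\rho_0+1$ entries.*

*Proof.* If the list has at most $2\rho_0+1$ entries, use a single group. Otherwise, order it by taking a negative entry when the running sum is positive, and a nonnegative entry when it is not. Such an entry is always available because the total is zero.

All running sums lie in $[-\rho_0,\rho_0]$. Among the first $2\rho_0+2$ of them, counting the empty sum, two are equal. The entries between these two form a nonempty group with sum zero and at most $2\rho_0+1$ entries. Remove it and repeat. ∎
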